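# The Maximum Entropy Design for Learning Causal Networks Can Square the Number of Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract**

He and Geng (2008) proposed two criteria, minimax and maximum entropy, for choosing interventions sequentially in a Markov equivalence class. They regarded the first as the more conservative, but found that the two performed almost identically. We ask how much the less conservative criterion can cost. Suppose that the network has $n$ variables, that its undirected cliques have at most $w+1$ nodes, and that $\nu$ interventions suffice to verify the true graph. We show that the maximum entropy design uses $O(\nu(w+\log n)\log n)$ interventions. This order is attained, however ties are broken, whenever $1\le w\le\nu$ and $\nu w^2\le n^{1-\delta}$ for a fixed $\delta>0$. In particular, there are networks on which the maximum entropy design uses $\Omega(n^{2/3})$ interventions, although $O(n^{1/3}\log n)$ identify every graph in the class. The loss occurs with noiseless experiments and exactly computed entropies.

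**Keywords:** active learning, causal networks, chordal graphs, information gain, intervention, Markov equivalence class, worst-case analysis

## 1. Introduction

Directed acyclic graphs (DAGs) are a standard language for causal relations. Observational data determine a DAG only up to its Markov equivalence class, and the remaining edges must be oriented by experiments. Tong and Koller (2001) and Murphy (2001) selected experiments by the expected reduction of uncertainty. He and Geng (2008) gave this principle a combinatorial form. Manipulating a variable splits the current class into subclasses, and the variable is chosen either to minimize the largest subclass or to maximize the entropy of the split. The two criteria were nearly indistinguishable in their simulations. Wienöbst et al. (2023) later showed that the size of a subclass can be computed in polynomial time.

Other designs were developed by Hauser and Bühlmann (2014) and Squires et al. (2020). A common benchmark is the verification number $\nu$, the smallest number of interventions that orient the true DAG. Choo et al. (2022) gave a design that uses $O(\nu\log n)$ interventions on every DAG with $n$ nodes, and the logarithm cannot be avoided.

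It is known that maximizing information can be wasteful. Golovin et al. (2010) and Chen et al. (2017) gave examples in Bayesian problems where the tests may be constructed freely. The closest work to ours is that of Greenewald et al. (2019). They showed that an information-greedy rule on a causal tree can use exponentially more interventions than an optimal rule, and the idea of distracting the rule with nodes of high degree is theirs. Measured against the size of the network, however, the loss on a tree is small. We shall see that the maximum entropy design uses $O(\log^2 n)$ interventions on every tree.

In this paper, we show that the loss on general networks can be polynomial in $n$. If the undirected cliques have at most $w+1$ nodes, the worst ratio of the number of interventions to $\nu$ is

$$\Theta\big((w+\log n)\log n\big)\qquad\text{for } 1\le w\le n^{1/3-\delta}.$$

Our main contribution is the lower bound. A variable in a large clique can have high entropy even when one outcome is almost certain, because its rare outcomes reveal about $w$ bits on the order of the clique. We construct a network in which such variables attract the design over many scales of probability, while all the cliques together contribute only $O(w)$ to the verification number.

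Section 2 gives notation and two known results. Section 3 presents the upper bound. Section 4 describes the construction and the matching lower bound. Section 5 concludes, and all proofs are in the Appendix.

## 2. Equivalence Classes and Sequential Designs

We use the setting of He and Geng (2008). There are no latent variables and the essential graph is known. Each experiment manipulates one variable and correctly orients all edges at that variable.

For an undirected chordal graph $U$, let $[U]$ be the set of its orientations without directed cycles or v-structures. Equivalently, these are the acyclic orientations in which every parent set $pa(x)$ is a clique. We identify a node set with the subgraph it induces.

**Lemma 1** *(He and Geng, 2008; Hauser and Bühlmann, 2012) Before or after any interventions, the chain components of the current essential graph are chordal induced subgraphs. The DAGs that remain possible are obtained by choosing a member of $[C]$ independently for each chain component $C$.*

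We may therefore delete the edges that are directed at the outset. This leaves a chordal graph $U$ with $n$ nodes and an unknown DAG $G\in[U]$, and manipulating $x$ reveals $pa(x)$. Conversely, every chordal graph is an essential graph.

For a node $x$ in a current chain component $C$, let $l_1,\dots,l_q$ be the numbers of DAGs in $[C]$ with each possible value of $pa(x)$. The entropy of $x$ is

$$H_x=-\sum_{i=1}^q\frac{l_i}{|[C]|}\log\frac{l_i}{|[C]|},$$

where $\log$ has base 2. The *maximum entropy design* repeatedly takes a chain component with at least two nodes and manipulates a node of largest entropy in it. The *minimax design* minimizes $\max_i l_i$ instead. Let $N(G)$ be the number of interventions used by the maximum entropy design when the true DAG is $G$. All our bounds hold for every order of the components and every way of breaking ties.

The *width* $w$ of $U$ is the size of its largest clique minus one. The *excess* of $U$ is $k=n-r$, where $r$ is the number of maximal cliques. In a clique tree rooted at a largest clique, every other clique introduces a new node, and so $w\le k$. Let $\nu(G)$ be the smallest number of single-variable interventions whose outcomes determine $G$.

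**Lemma 2** *(Porwal et al., 2022) Every $G\in[U]$ satisfies $k/2\le\nu(G)\le k$.*

Thus bounds in terms of $k$ and of $\nu(G)$ are interchangeable up to a factor of two.

**Example 1.** The running example of He and Geng (2008) has maximal cliques $\{V_1,V_2,V_3\}$, $\{V_2,V_3,V_4\}$ and $\{V_4,V_5\}$, so $k=w=2$. Both designs begin with $V_2$ or $V_3$, which splits the 12 DAGs into subclasses of sizes $3,3,2,2,1,1$. Here high entropy comes with a balanced split. The two properties separate when a node has very many possible parent sets.

## 3. An Upper Bound for the Maximum Entropy Design

The upper bound rests on two auxiliary facts. One limits the initial uncertainty, and the other guarantees one bit of entropy at each step.

**Lemma 3** *A chordal graph $U$ with $n$ nodes and excess $k$ has $|[U]|\le n^k$.*

**Lemma 4** *A connected chordal graph $C$ with at least two nodes has a node $x$ with $\max_i l_i\le|[C]|/2$, and hence with $H_x\ge1$.*

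These facts provide a baseline for comparison: the minimax design uses at most $k\log n$ interventions. One bit of entropy is a weaker guarantee than a balanced split. A node may have up to $n2^w$ possible parent sets, so outcomes of total probability about $1/(w+\log n)$ can supply the whole bit.

**Theorem 5** *Let $U$ have $n$ nodes, excess $k$ and width $w$. For every $G\in[U]$,*

$$N(G)\le 2k\,(w+\log n+2)\ln n\le 4\nu(G)\,(w+\log n+2)\ln n .$$

For a tree, $k=w=1$ and the bound is $O(\log^2n)$. In general it is at most quadratic in $\nu(G)$, apart from logarithms. To attain it, the design must make almost the least possible progress at a constant fraction of its steps. We show next that this can happen.

## 4. Networks That Mislead the Maximum Entropy Design

In this section, we first construct the networks, then locate their nodes of largest entropy, and finally count the interventions.

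### 4.1 Construction

Fix integers $m\ge1$ and $L\ge16$ with $m+L\ge512$. Put

$$\Lambda=m+L,\qquad R=2^L,\qquad t=\lfloor\Lambda/512\rfloor,\qquad J=tL,\qquad M_i=\lceil mR\,2^{i/t}\rceil\quad(0\le i\le J).$$

We first define a rooted tree $\mathcal T$, with the root at the top. It begins with a path of $2m-1$ nodes, called the *head*. The other nodes form levels $1,\dots,m$. Level $j$ has the parameter $w_j=2m-j$ and consists of the following parts.

1. A downward path with $2m(J+1)$ edges leads from a node $y_j$ to a node $z_j$. The node $y_1$ hangs from the last node of the head, and $y_{j+1}$ hangs from $z_j$. The head and these paths form the *spine*.
2. There are $M_0=mR$ leaves hanging from $y_j$. They form *book* $0$ of the level.
3. For $1\le i\le J$, a path of $w_j$ new nodes, called a *stem*, hangs from the spine node at distance $2mi$ below $y_j$. There are $M_i$ leaves hanging from the last node of the stem. They form *book* $i$ of the level.
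4. If $j<m$, a path $u_1,\dots,u_F$ with $F=(w_j+1)R-2$ hangs from $z_j$. It is the *fan* of the level.

We call the nodes of a book *pages*. Next we define a DAG $G_0$ on these nodes through its parent sets $pa_0$.

- A node of the head has all nodes above it as parents.
- A node of level $j$ outside the fan has as parents the $w_j$ nearest nodes above it in $\mathcal T$.
- For the fan of level $j$, let $S_j=pa_0(y_{j+1})$, and let $u_0$ and $u_{-1}$ be the first and second spine nodes above $S_j$. We set $pa_0(u_i)=S_j\cup\{u_{i-1}\}$ for $1\le i\le F$.

Let $U$ be the skeleton of $G_0$, and write $K_x=pa_0(x)\cup\{x\}$. The level of $K_x$ is the level of $x$. The descendants of $x$ in $G_0$ are exactly the nodes below $x$ in $\mathcal T$.

Each part has a purpose. A book gives high entropy to its stem, but manipulating a stem node disposes of only that book. Book $0$ keeps the largest entropy high after the other books of its level are gone. The fans make the cliques of each level $R$ times as likely to come first in the causal order as those of the preceding level, and they do so without increasing the excess.

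**Example 2.** When $m=1$, there is one level and no fan, and $U=\mathcal T$. It is a path carrying $\Theta(L^2)$ stars, whose sizes grow by successive factors of about $1+\Theta(1/L)$. The design manipulates the centers of most of these stars one at a time.

### 4.2 Nodes of Largest Entropy

To *prune* at $x$ is to delete $x$ and all nodes below it. A *remainder* is a subgraph of $U$ that contains $y_1$ and is obtained by pruning at some stem nodes and spine nodes, possibly none. Remainders will be the chain components met by the design. A DAG *starts with* a clique $K$ if no node of $K$ has a parent outside $K$. Grouping DAGs by a starting clique is the idea behind the counting algorithm of Wienöbst et al. (2023).

**Lemma 6** *The graph $U$ is connected and chordal, $G_0\in[U]$, $k=w=2m-1$ and $n\le m^38^L$. Every remainder $C$ has the following properties.*

(i) *Its maximal cliques are the sets $K_x$ for the nodes $x\in C$ outside the head.*

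(ii) *If $K$ is a maximal clique of level $j$, exactly $\gamma_j=(2m)!\,R^{j-1}$ DAGs in $[C]$ start with $K$. All orders of $K$ occur equally often among them, and in each of them every node $x$ of a level greater than $j$ has parent set $pa_0(x)$.*

(iii) *For each node $x$, the set $pa(x)$ takes at most 8 values over all DAGs in $[C]$ that start with some maximal clique not containing $x$.*

We give weight $\gamma_j$ to each maximal clique of level $j$. The weight $\mu(x)$ of a node is the total weight of the maximal cliques of $C$ that contain it. The weight of book $i$ of level $j$ is $M_i\gamma_j$.

By property (iii), a node of small weight has small entropy, however central its position on the spine. The parents of a heavy book have much larger entropy. Comparing the two gives the following result.

**Lemma 7** *Let $C$ be a remainder and let $b$ be the largest weight of a book in $C$. Every node $x$ of largest entropy in $C$ satisfies $\mu(x)\ge b/40$.*

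### 4.3 The Number of Interventions

Lemma 7 forces the design to work upward from the last level. It cannot leave a level until it has removed most of the books there individually.

**Theorem 8** *For the graph $U$ of Section 4.1,*

$$N(G_0)\ge\frac{m(m+L)L}{2048}.$$

*If $m\ge12$, there is also a set containing at least a quarter of the nodes such that $N(G)\ge m(m+L)L/4096$ for every $G\in[U]$ whose source lies in this set.*

Taking disjoint copies of $U$ shows that Theorem 5 is sharp in all three parameters.

**Corollary 9** *Fix $0<\delta<1$. Let $n$ be sufficiently large, and let $1\le w\le k$ be integers with $kw^2\le n^{1-\delta}$. Over all chordal graphs with at most $n$ nodes, excess at most $k$ and width at most $w$, the largest value of $N(G)$ is*

$$\Theta\big(k\,(w+\log n)\log n\big),$$

*and the largest value of $N(G)/\nu(G)$ is $\Theta((w+\log n)\log n)$. The constants depend only on $\delta$.*

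Keeping $L$ fixed instead gives a polynomial separation between the two criteria.

**Corollary 10** *For infinitely many $n$ there is a connected chordal graph with $n$ nodes on which the minimax design identifies every DAG with $O(n^{1/3}\log n)$ interventions, while the maximum entropy design uses $\Omega(n^{2/3})$ interventions whenever the source lies in a fixed set of at least $n/4$ nodes. Every DAG in this class has verification number $\Theta(n^{1/3})$.*

## 5. Conclusions

We determined the worst-case order of the number of interventions used by the maximum entropy design when $kw^2\le n^{1-\delta}$. It exceeds the attainable guarantee $O(\nu\log n)$ by a factor of order $w+\log n$. The two criteria of He and Geng (2008) can therefore differ by a power of the number of variables.

These are worst-case results. Each step has entropy at least one, so the chain rule and Lemma 3 bound the mean of $N(G)$ by $k\log n$ when $G$ is uniform on its class. That protection depends on the uniform distribution being correct. If the source of the true DAG is instead chosen uniformly among the nodes, the expected cost in Corollary 10 is already $\Omega(n^{2/3})$. Our constants are large, and the results do not predict a visible difference on small networks.

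We have not settled the range of larger widths. In terms of $n$ alone, the worst ratio $N(G)/\nu(G)$ is $\Omega(n^{1/3})$ by Corollary 10. It is $O(\sqrt{n\log n})$ by Theorem 5 and the inequality $N(G)\le n$. The exact exponent remains open.

## Appendix A. Proofs

Throughout, $h$ is the binary entropy function. We begin with two lemmas that collect standard properties of orientations without v-structures (compare He et al., 2015; Wienöbst et al., 2023).

**Lemma 11** *Let $C$ be chordal, let $G\in[C]$, and let $W$ be a connected node set.*

(i) *The subgraph of $G$ on $W$ has a unique source, from which every node of $W$ is reached by a directed path in $W$.*

(ii) *Let $S$ be the set of neighbors of $W$ outside $W$, and suppose that all edges between $S$ and $W$ point into $W$. Let $W_S$ be the set of nodes of $W$ adjacent to all of $S$. Then the source of $W$ lies in $W_S$. If $|W_S|\ge2$, it has a neighbor in $W_S$.*

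(iii) *If $C$ is connected, $G$ starts with a maximal clique containing its source.*

**Proof** A shortest path in $W$ from a source of $W$ has no chord, and its first edge points away from the source. Since there is no v-structure, all its edges do. This gives (i).

For (ii), suppose that $s\to y$ and $y'\to y$, where $s\in S$ and $y,y'\in W$. Then $s$ and $y'$ are adjacent, so $s\to y'$. Hence $s$ is adjacent to every node of a directed path in $W$ from the source to $y$. Applying this to each $s\in S$ shows that the source lies in $W_S$. It also shows that a directed path in $W$ from the source to another node of $W_S$ stays in $W_S$.

For (iii), $G$ starts with the clique consisting of its source. Suppose that it starts with a nonmaximal clique $Q$. Let $W$ be a component of $C\setminus Q$ containing a common neighbor of $Q$. By (ii), the source of $W$ has parent set $Q$, so it can be added to $Q$. ■

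**Lemma 12** *Let $G\in[C]$, and let $X$ consist of a node $x$ and its descendants in $G$. In every member of $[C]$ with the same parent set at $x$, all edges between $C\setminus X$ and $X$ point into $X$. These members form the product of $[C\setminus X]$ with a set of orientations of the edges meeting $X$.*

**Proof** By Lemma 11(ii), every neighbor of $X$ outside $X$ is a parent of $x$ in $G$. Let $G'$ have the same parent set at $x$. Then $x$ is the source of $X$ in $G'$, so it reaches every node of $X$ by Lemma 11(i). An edge pointing out of $X$ would therefore close a cycle. Replacing the orientation of $C\setminus X$ in $G'$ by any member of $[C\setminus X]$ creates no cycle, keeps every parent set a clique, and leaves $pa(x)$ unchanged. ■

**Proof of Lemma 3.** In any $G\in[U]$, each maximal clique equals $pa(x)\cup\{x\}$ for exactly one node $x$, its last node. Hence exactly $k$ nodes $x$ have $pa(x)\cup\{x\}$ nonmaximal.

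We describe $G$ recursively. For each component $W$ of $U$, name its source $x$, and continue with the components of $W\setminus\{x\}$ in a fixed order. These choices determine $G$. Every set $W$ that occurs satisfies the hypothesis of Lemma 11(ii), and its sets $S$ and $W_S$ are determined by the earlier choices.

If $|W_S|=1$, the choice is forced. Otherwise the source $x$ has a neighbor in $W_S$, so $pa(x)\cup\{x\}=S\cup\{x\}$ is nonmaximal. Thus each description contains at most $k$ unforced choices, each among at most $n$ nodes. ■

**Proof of Lemma 4.** Let $P$ be the uniform distribution on $[C]$. Suppose that every node $x$ has a parent set $S_x$ of probability greater than $1/2$. Any two of the events $\{pa(x)=S_x\}$ then intersect, so the sets $S_x$ define an orientation of $C$.

This orientation has no v-structure, because each $S_x$ is a clique. It has no directed triangle, because the parent sets of two nodes determine all three edges of a triangle. Since $C$ is chordal, it has no directed cycle.

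Let $u$ and $v$ be the first two nodes of a topological order. By Lemma 11(i), $S_u=\emptyset$ and $S_v=\{u\}$. Put $A=\{pa(u)=\emptyset\}$ and $B=\{pa(v)=\{u\}\}$. Reversing $u\to v$, a covered edge reversal in the sense of Chickering (1995), maps $A\cap B$ injectively into $A^c\cap B^c$. Therefore

$$P(A)+P(B)=1+P(A\cap B)-P(A^c\cap B^c)\le1,$$

which is a contradiction. ■

**Proof of Theorem 5.** Suppose that a step manipulates $x$, and that the observed outcome retains a fraction $1-\varepsilon$ of the current class. A parent set of $x$ is a subset of $K\setminus\{x\}$ for some maximal clique $K$ containing $x$, so there are at most $n2^w$ outcomes. By Lemma 4 and the inequality $h(\varepsilon)\le2\varepsilon+\log(5/4)$,

$$1\le H_x\le h(\varepsilon)+\varepsilon(w+\log n)\le\tfrac12+\varepsilon(w+\log n+2).$$

Each step thus decreases the natural logarithm of the class size by at least $\varepsilon\ge1/(2(w+\log n+2))$. Lemma 3 gives the first inequality of the theorem, and Lemma 2 gives the second. ■

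**Proof of Lemma 6.** We first count the nodes. Since $1-2^{-1/t}\ge1/(2t)$, a level has at most $4tmR^2$ pages. The number of its other nodes is at most

$$2m(J+1)+1+2mJ+2mR\le4tmR. \tag{1}$$

Hence $n\le8tm^2R^2\le m^3R^3$, where we used $8t\le\Lambda\le mR$.

Let $p(x)$ be the node immediately above $x$ in $\mathcal T$. The construction gives

$$p(x)\in pa_0(x)\subseteq K_{p(x)}. \tag{2}$$

By induction from the root, every $K_x$ is a clique. So $U$ is connected and chordal, and $G_0\in[U]$.

*Property (i).* Every maximal clique of $C$ has the form $K_x$. The clique $K_x$ is nonmaximal exactly when some node has all of $K_x$ among its parents. This holds for each node of the head, because of $y_1$. It fails for a node $x$ of level $j$, because $|K_x|=w_j+1$ and the nodes below $x$ have at most $w_j$ parents. This proves (i), and also $k=w=2m-1$.

By (2), joining $K_x$ to $K_{p(x)}$ for each $x$ below $y_1$ gives a clique tree of $C$. The two cliques intersect in $pa_0(x)$. Each has exactly one further node, with one exception: when $x=y_{j+1}$, the clique $K_{z_j}=S_j\cup\{u_0,u_{-1}\}$ has two. For $j<m$, let $B_j=\{u_{-1},u_0,\dots,u_F\}$. This set induces a path with $(w_j+1)R$ nodes, and it is contained in $C$ whenever $y_{j+1}\in C$.

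*Property (ii).* Let $K$ have level $j$, and let $G\in[C]$ start with $K$. Root the clique tree at $K$. For $K'\ne K$, let $S(K')$ be the intersection of $K'$ with its predecessor. Let $W(K')$ be the set of nodes outside $S(K')$ that occur in $K'$ or in a clique beyond it. All neighbors of $W(K')$ outside $W(K')$ lie in $S(K')$.

We show by induction that the edges between $S(K')$ and $W(K')$ point into $W(K')$. The fan cliques of levels less than $j$ are exempt from this claim and are treated in Case 2. The claim holds for the successors of $K$, since $G$ starts with $K$.

*Case 1: $K'\setminus S(K')=\{x\}$.* By maximality of $K'$, every neighbor $y$ of $x$ in $W(K')$ is nonadjacent to some $s\in S(K')$. Since $s\to x$, we must have $x\to y$. Thus $pa(x)=K'\setminus\{x\}$, and the claim passes to the successors of $K'$.

*Case 2: $K'=K_{z_i}$ and its predecessor is $K_{y_{i+1}}$.* This occurs exactly once for each $i<j$, and $S(K')=S_i$. A node of $W(K')$ adjacent to $z_i$ is either in $pa_0(z_i)$ or in the fan of level $i$. So the nodes of $W(K')$ adjacent to all of $S_i$ are exactly those of $B_i$. As in Case 1, all edges between $B_i$ and the rest of $W(K')$ point away from $B_i$. The path $B_i$ itself is oriented away from one of its nodes, by Lemma 11(i). This accounts for $K'$ and the fan cliques, and the claim passes to the remaining successor $K_{p(z_i)}$.

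Thus $G$ is determined by an order of $K$ and a source in each $B_i$ with $i<j$. Conversely, every such choice, with the parent sets just described, gives an acyclic orientation whose parent sets are cliques. The number of choices is

$$(w_j+1)!\prod_{i<j}\big((w_i+1)R\big)=(2m)!\,R^{j-1}.$$

A node $x$ of level greater than $j$ is treated in Case 1 with $K'=K_x$, so $pa(x)=pa_0(x)$. This proves (ii).

*Property (iii).* Let $x\notin K$. The sets $B_i$ are disjoint, so Case 2 gives at most three values of $pa(x)$: the set $S_i$ alone, or $S_i$ with one path neighbor of $x$. In Case 1, $pa(x)=K'\setminus\{x\}$, where $K'$ contains $x$ and has a neighbor in the clique tree that does not. It suffices to show that there are at most five such boundary cliques.

A page or a fan node lies in at most two maximal cliques. A stem node is a parent of every node below it, so its only boundary clique is $K_x$.

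A spine node $x$ lies in the cliques of at most $2m$ consecutive spine nodes. At most one stem, one fan and one book $0$ hang from this stretch. The boundary cliques are therefore among the following five: the first and the last clique of the stretch, the last clique containing $x$ on the way down the stem, the last one on the way down the fan, and the clique of the node from which book $0$ hangs. ■

**Proof of Lemma 7.** Let $Z=|[C]|$, let $P$ be uniform on $[C]$, and put $\eta=b\Lambda/Z$. Let $\ell$ be the largest index with $y_\ell\in C$. Book $0$ of level $\ell$ lies in $C$, so

$$b\ge mR\gamma_\ell. \tag{3}$$

First we bound $Z$. Book $i$ of level $j$ has weight between $s$ and $2s$, where $s=mR\gamma_1\,2^{((j-1)J+i)/t}$. Each value of $s$ belongs to at most two books, and $s\le b$ for every book in $C$. The total weight of the books in $C$ is therefore at most $4b/(1-2^{-1/t})\le8tb$. By (1) and (3), the other maximal cliques have total weight at most

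$$\sum_{j\le\ell}4tmR\gamma_j\le8tmR\gamma_\ell\le8tb.$$

Every DAG starts with a maximal clique, so Lemma 6(ii) gives $Z\le16tb$. Since $t\le\Lambda/512$,

$$\eta\ge32. \tag{4}$$

Next we bound the entropy of an arbitrary node $x$. Let $E$ be the event that the DAG starts with a maximal clique not containing $x$. Then $P(E^c)\le\mu(x)/Z$. On $E$ there are at most 8 outcomes, by Lemma 6(iii). In all there are at most $n2^{2m}$ outcomes, and $\log(n2^{2m})\le3\log m+3L+2m\le5\Lambda$. Conditioning on the indicator of $E$ and using (4), we obtain

$$H_x\le1+3+5\Lambda\frac{\mu(x)}Z\le\frac\eta8+5\eta\,\frac{\mu(x)}b. \tag{5}$$

Finally we find a node of large entropy. Take a book of weight $b$. It has $M\ge2^L$ pages, which have a common parent set $Q$ in $G_0$ with $|Q|\ge m$. Fix $u\in Q$. For each page $z$ of the book, consider the event that the DAG starts with $K_z=Q\cup\{z\}$ and contains $z\to u$. These events are disjoint, because pages are nonadjacent. By Lemma 6(ii), their union $E'$ has probability $b/(2Z)$.

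Given $E'$, the page $z$ is uniform and can be read from $pa(u)$. Given $z$ as well, the order of $K_z$ is uniform subject to $z$ preceding $u$. Generate this order from independent uniform times in $[0,1]$, conditioned on that requirement. The time $\tau$ of $u$ has density $2\tau$. Given $\tau$, the nodes of $Q\setminus\{u\}$ precede $u$ independently, each with probability $\tau$. Since conditioning does not increase entropy,

$$H\big(pa(u)\mid E'\big)\ge\log M+(|Q|-1)\int_0^12\tau\,h(\tau)\,d\tau\ge L+\frac{m-1}{2\ln2}\ge\frac\Lambda2 .$$

Hence $H_u\ge P(E')\Lambda/2=\eta/4$. A node $x$ of largest entropy has $H_x\ge\eta/4$, and (5) gives $\mu(x)\ge b/40$. ■

**Proof of Theorem 8.** Let the true DAG be $G_0$. We follow the chain component $C$ that contains the root of $\mathcal T$, and count only the interventions made in it. By Lemma 12, manipulating a node $x\in C$ other than the root replaces $C$ by its pruning at $x$. Interventions in other components do not affect $C$.

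Let *neck $j$* consist of $y_j$ and the $2m-1$ nodes immediately above it. Every spine node adjacent to a page or a fan node lies in a neck. For $j>1$, neck $j$ lies strictly below the spine nodes from which the stems and book $0$ of level $j-1$ hang.

Suppose that $C$ is a remainder, as it is initially, and define $\ell$ and $b$ as in the preceding proof. The weights of its nodes satisfy the following bounds.

- A node outside the stems and necks lies in at most $4m$ maximal cliques. Its weight is at most $4m\gamma_\ell$.
- A stem node of level $j\le\ell-2$ has weight at most $(mR^2+2m)\gamma_j\le4m\gamma_\ell$.
- A node of neck $j$ lies in at most $2m$ spine cliques, $mR$ page cliques and $2mR$ fan cliques, and in no others. Its weight is at most $4mR\gamma_{\min(j,\ell)}$. For $j<\ell$ this is at most $4m\gamma_\ell$.

By (3), $4m\gamma_\ell\le4b/R<b/40$. Lemma 7 therefore leaves two possibilities for the next node manipulated in $C$.

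(a) It lies in a stem of level $\ell-1$ or $\ell$. This step removes at most one book.

(b) It lies in neck $\ell$ or neck $\ell+1$. Then $b\le160\,mR\gamma_\ell$, and the step removes no book of a level less than $\ell$.

In either case $C$ remains a remainder, unless $y_1$ is removed.

Call book $i$ of any level *large* if $i\ge8t$. A large book of level $\ell$ has weight at least $256\,mR\gamma_\ell$, so none is present at a step of type (b). Thus a step of type (b) never removes a large book.

The design cannot stop while $y_1\in C$, and when $y_1$ has been removed no book is left. Every large book must therefore have been removed by its own step of type (a). Each level has at least $t(L-8)\ge tL/2$ large books, and $t\ge\Lambda/1024$. This proves $N(G_0)\ge m\Lambda L/2048$.

For the second statement, let $j_0=\lceil m/4\rceil$. The sizes of the levels are nonincreasing, so the head and the first $j_0$ levels contain at least a quarter of the nodes. Let $G$ have its source among these nodes. By Lemma 11(iii), $G$ starts with a maximal clique of level at most $j_0+1$. By Lemma 6(ii), $G$ and $G_0$ have the same parent sets at all levels from $j_0+2$ onward.

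While $\ell\ge j_0+3$, the nodes chosen in (a) and (b) lie in those levels. The outcomes are then the same as for $G_0$, and the argument above applies until $y_{j_0+3}$ is removed. It accounts for all large books of $m-j_0-2$ levels, and $m-j_0-2\ge m/2$ when $m\ge12$. ■

**Proof of Corollary 9.** The upper bounds follow from Theorem 5. For the lower bounds, take $m=\lceil w/2\rceil$ and $L=\lfloor(\delta/3)\log n\rfloor$, which is at least 512 for large $n$. Form $\lfloor k/w\rfloor$ disjoint copies of $U$, each oriented as $G_0$. By Lemma 6, the union has width at most $w$, excess at most $k$, and at most $(k/w)m^38^L\le kw^2n^\delta\le n$ nodes. By Theorem 8, the design uses at least

$$\frac k{2w}\cdot\frac{m(m+L)L}{2048}=\Omega\big(k(w+\log n)\log n\big)$$

interventions. The verification number is at most $k$, by Lemma 2. ■

**Proof of Corollary 10.** Take $L=16$ and let $m$ grow. Then $mJ\cdot mR\le n\le m^38^{16}$ and $J=\Theta(m)$, so $n=\Theta(m^3)$. Theorem 8 gives the bound $\Omega(m^2)=\Omega(n^{2/3})$. The excess is $2m-1=\Theta(n^{1/3})$. Lemma 2 gives the statement on verification numbers, and Lemmas 3 and 4 give the bound for the minimax design. ■
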